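\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\cc}{{\mathcal C}}
\newcommand{\ce}{{\mathcal E}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\cm}{{\mathcal M}}
\newcommand{\cy}{{\mathcal Y}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\kl}[2]{D\left(#1 \,\|\, #2\right)}
\newcommand{\sca}[2]{\langle #1 , #2\rangle}

\title[Aggregation that preserves a factorization]{Optimal Kullback-Leibler bounds for aggregation that preserves a factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider model selection aggregation of $N$ densities on $[0,1]^d$ for the Kullback-Leibler loss, when the candidates factorize according to a hierarchical model (for instance along the cliques of a graph) and the aggregate must factorize in the same way. The logarithmic aggregate of Butucea, Delmas, Dutfoy and Fischer does so, but its oracle inequality has a constant which is exponential in the sup-norm of the log-densities. We show that such a constant is avoidable if and only if the model is decomposable. Assume that the true density and the candidates are at most $B$ times each candidate, and that $u=(\log(N)+x)/n\leq 1$, with $n$ the sample size. We prove that the logarithmic aggregate has remainder at most $10\sqrt u\,\log(1+B\sqrt u)$ with probability $1-\e^{-x}$. For every non-decomposable model and $B\geq 8$, every factorizing estimator has, in the worst case, a remainder at least this large, up to an absolute constant, with probability at least $\e^{-x}/12$. For decomposable models, a factorizing estimator attains the remainder $4d(1+\log B)u$.
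\end{abstract}

\maketitle

\section{Introduction}

In model selection aggregation, one is given probability densities $f_1,\ldots,f_N$, called the dictionary, and an i.i.d.\ sample $X=(X_1,\ldots,X_n)$ from an unknown density $f$. For the Kullback-Leibler divergence $D$, the excess loss of a density $q$ is:
\[
\ce(f,q)=\kl{f}{q}-\min_{1\leq k\leq N}\kl{f}{f_k}.
\]
An estimator $\hat f$ satisfies a sharp oracle inequality in deviation with remainder $R_{n,N,x}$ if $\ce(f,\hat f)\leq R_{n,N,x}$ with probability at least $1-\e^{-x}$. Throughout the paper we write:
\[
u=\frac{\log(N)+x}{n}\cdot
\]

In expectation, the progressive mixtures of \cite{catoni,yang} attain the remainder $\log(N)/n$, which is optimal by \cite{lecue}. In deviation, Butucea, Delmas, Dutfoy and Fischer \cite{bddf} adapt the $Q$-aggregation method of \cite{rigollet,drz,bellec} to convex combinations of the logarithms of the $f_k$. We call their estimator the \emph{logarithmic aggregate}. If the centered logarithms of $f$ and of the $f_k$ are bounded by $L$ and $K$ respectively, their Theorem 3.6 gives:
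\begin{equation}\label{eq:bddf}
R_{n,N,x}=\beta u\quad\text{with}\quad \beta=2\e^{6K+2L}+4K/3.
\end{equation}
Their lower bound shows that the order $u$ is optimal, but it does not address the size of $\beta$.

If the estimator may be any density, exponential constants are now known to be unnecessary. When the ratios $f_j/f_k$ are bounded by $B$, the method of van der Hoeven, Zhivotovskiy and Cesa-Bianchi \cite{hzc} has a remainder of order $(\log(N)+(1+\log B)x)/n$ for every $f$. When $f$ belongs to an arbitrary dictionary, the optimal order for $1<x<n$ is $x\log(N)/n$, see \cite{compton}.

These estimators are mixtures, and they lose a property of the logarithmic aggregate. If all the $f_k$ are products of functions of prescribed groups of coordinates, then so is any weighted geometric mean of them. In particular, geometric means of Markov random fields on a graph are Markov on that graph \cite{pw}, whereas mixtures in general are not. The method of \cite{bddf} is applied to densities of product form in \cite{bddf2}. We ask how far \eqref{eq:bddf} can be improved by \emph{any} estimator which keeps the factorization of the dictionary.

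Estimators confined to a parametric family are known to suffer from misspecification. For one-parameter exponential families, Gr\"unwald and Kot{\l}owski \cite{gk} show that the price is the ratio of the true variance of the sufficient statistic to its variance in the model. For logistic regression, exponential constants are necessary within the model \cite{hkl} and can be avoided outside it; see \cite{foster,mg,mdv} for this and related results. These lower bounds do not answer our question. Our estimator ranges over an infinite-dimensional class and has to compete with only $N$ of its elements, and we shall see that for some models this freedom removes the obstruction.

Our results are as follows. Let $\Delta$ be a hierarchical model on $d$ variables and $\cm(\Delta)$ the set of densities on $[0,1]^d$ which factorize according to $\Delta$. The dictionary and the estimator are required to lie in $\cm(\Delta)$. Assume that $u\leq 1$ and that:
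\begin{equation}\label{eq:B}
f\leq Bf_k\quad\text{and}\quad f_j\leq Bf_k\quad\text{for all } 1\leq j,k\leq N.
\end{equation}
If $\Delta$ is \emph{not decomposable} and $B\geq 8$, the optimal remainder is, up to absolute constants:
\begin{equation}\label{eq:Phi}
\Phi(B,u)=\sqrt u\,\log\left(1+B\sqrt u\right).
\end{equation}
It is attained by the logarithmic aggregate itself, see Theorem \ref{theo:log}. The lower bound, Theorem \ref{theo:low}, is our main result. It holds with probability at least $\e^{-x}/12$, for a dictionary depending on $B,n,N$ and $x$. If $\Delta$ is \emph{decomposable}, the remainder $4d(1+\log B)u$ is attainable, even without the first condition in \eqref{eq:B}, see Theorem \ref{theo:dec}. For graphical models, decomposable means that the graph is chordal.

Two consequences illustrate this dichotomy. In the classes of \cite{bddf} with $K=L\geq 4d^2$, the best constant $\beta$ for factorizing estimators is at most linear in $K$ if $\Delta$ is decomposable, and at least a constant times $\exp(K/(5d^2))$ otherwise. If the elements of the dictionary are within a factor $2$ of each other and $f$ is arbitrary, the remainder is $O(du)$ for decomposable models, while all other models, such as the cycle on four vertices, force the slow rate $\sqrt u$.

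In Theorem \ref{theo:low} the true density lies outside $\cm(\Delta)$. Proposition \ref{prop:well} shows that, in expectation and for densities which are allowed to vanish, a power of $B$ and the slow rate remain necessary when $f\in\cm(\Delta)$. Finally, for $L\geq 2$, we show that the best constant in \eqref{eq:bddf} for the logarithmic aggregate is of order $\e^{2K+L}$.

Section \ref{sec:not} collects the definitions. The two upper bounds are proved in Section \ref{sec:up} and the lower bounds in Section \ref{sec:low}. The Appendix contains classical facts on decomposable models and a testing inequality.

\section{Notations}\label{sec:not}

For non-negative integrable functions $p,q$, we use the generalized divergence:
\[
\kl{p}{q}=\int \left(p\log(p/q)-p+q\right)\in[0,+\infty],
\]
whose integrand is non-negative. Integrals are with respect to the Lebesgue measure on $[0,1]^d$, or to the counting measure on a finite set. For probability densities we have $\kl{p}{q}\leq\int (p-q)^2/q$. We denote by $I_n$ the empirical measure of the sample, by $\sca{\ell}{Q}$ the integral of $\ell$ against a measure or density $Q$, and by $k^*$ a minimizer of $k\mapsto\kl{f}{f_k}$. We assume $N\geq 2$. A dictionary may contain repetitions.

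Given a reference density $h$, the class $\cf^D(K)$ of \cite{bddf} consists of the densities $f=\e^{t-\psi}h$ with $\int th=0$ and $\|t\|_\infty\leq K$. The normalizing constant satisfies $0\leq\psi\leq K$, so that:
\begin{equation}\label{eq:class}
\e^{-2K}h\leq f\leq \e^Kh\quad\text{for } f\in\cf^D(K).
\end{equation}
In the lower bounds, $h$ is the uniform density on $[0,1]^d$. Any density with $\sup f/\inf f\leq\e^K$ then belongs to $\cf^D(K)$.

A \emph{hierarchical model} is a family $\Delta$ of subsets of $\{1,\ldots,d\}$, called faces, which contains the singletons and every subset of a face. A function $q$ on a product of $d$ sets \emph{factorizes} if:
\[
q(y)=\prod_{F\in\Delta}\varphi_F(y_F),\qquad y_F=(y_i,\ i\in F),
\]
for some measurable functions $\varphi_F$ with values in $[0,+\infty)$. We denote by $\cm(\Delta)$ the set of factorizing probability densities on $[0,1]^d$.

The model is \emph{decomposable} if its maximal faces can be ordered as $C_1,\ldots,C_J$ so that, for $j\geq 2$, the set $A_j=C_j\cap(C_1\cup\cdots\cup C_{j-1})$ is contained in some $C_i$ with $i<j$. We then set $A_1=\emptyset$ and $R_j=C_j\setminus A_j$. The sets $R_j$ are non-empty and form a partition of $\{1,\ldots,d\}$, hence $J\leq d$. A non-decomposable model has $d\geq 3$.

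By concavity, the function \eqref{eq:Phi} satisfies:
\begin{equation}\label{eq:conc}
\Phi(cB,u)\geq c\,\Phi(B,u)\quad\text{for } 0\leq c\leq 1.
\end{equation}

\section{Factorizing aggregates for the Kullback-Leibler divergence}\label{sec:up}

\subsection{The logarithmic aggregate}

Suppose that the $f_k$ have a common support, on which the ratios $f_j/f_k$ are bounded. For $\lambda$ in the simplex $\Lambda^+$ of $\R^N$, set:
\[
f_\lambda=\e^{-\Psi(\lambda)}\prod_{k=1}^Nf_k^{\lambda_k}\quad\text{with}\quad\Psi(\lambda)=\log\int\prod_{k=1}^Nf_k^{\lambda_k}.
\]
Notice that $\sum_k\lambda_k\kl{f_\lambda}{f_k}=-\Psi(\lambda)$. The logarithmic aggregate is $\hat f_*=f_{\hat\lambda}$, where $\hat\lambda$ maximizes over $\Lambda^+$:
\[
H_n(\lambda)=\sca{\log f_\lambda}{I_n}-\frac12\sum_{k=1}^N\lambda_k\kl{f_\lambda}{f_k}
=\sum_{k=1}^N\lambda_k\sca{\log f_k}{I_n}-\frac12\Psi(\lambda).
\]
Up to a term free of $\lambda$, this is the criterion of \cite{bddf}. If the dictionary lies in $\cm(\Delta)$, then so does $\hat f_*$, whatever the model.

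\begin{theo}\label{theo:log}
Let the dictionary be as above, and let $f$ be a density such that $f\leq Bf_k$ for all $k$. For any $x>0$, we have $\ce(f,\hat f_*)\leq 4Bu$ with probability at least $1-\e^{-x}$. If $u\leq 1$, we also have with probability at least $1-\e^{-x}$:
\[
\ce(f,\hat f_*)\leq 10\,\Phi(B,u).
\]
\end{theo}

By \eqref{eq:class}, the constant in \eqref{eq:bddf} can therefore be replaced by $4\e^{2K+L}$.

\begin{proof}
\emph{First step: a deterministic inequality.} We begin as in Proposition 3.3 of \cite{bddf}. Let $\ell_k=\log(f_k/f_{k^*})$ and $\hat\ell=\sum_k\hat\lambda_k\ell_k$. The derivative of $H_n$ at $\hat\lambda$ in the direction of the vertex $k^*$ is non-positive, that is:
\[
\sca{\hat\ell}{I_n}\geq\frac12\sca{\hat\ell}{\hat f_*}=\frac12D(\hat f_*\|f_{k^*})+\frac12\Psi(\hat\lambda).
\]
Since $\ce(f,\hat f_*)=\Psi(\hat\lambda)-\sca{\hat\ell}{f}$, we get:
\[
\ce(f,\hat f_*)\leq\sum_{k=1}^N\hat\lambda_k\left(\sca{\ell_k}{I_n-f}-\frac12D(\hat f_*\|f_{k^*})-\frac12D(\hat f_*\|f_k)\right).
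\]
Set $w_k=\int f\,(\e^{|\ell_k|/2}-1)^2$. For any density $q$, Jensen's inequality gives:
\begin{align*}
\kl{q}{f_{k^*}}+\kl{q}{f_k}&\geq-2\log\int\sqrt{f_kf_{k^*}}\geq\int\left(\sqrt{f_k}-\sqrt{f_{k^*}}\right)^2\\
&=\int\min(f_k,f_{k^*})\left(\e^{|\ell_k|/2}-1\right)^2\geq \frac{w_k}{B}\cdot
\end{align*}
Therefore:
\begin{equation}\label{eq:det}
\ce(f,\hat f_*)\leq\max_{1\leq k\leq N}V_k\quad\text{with}\quad V_k=\sca{\ell_k}{I_n-f}-\frac{w_k}{2B}\cdot
\end{equation}

\emph{Second step: concentration.} Let $\phi(t)=\e^t-1-t$. For fixed $k$ and $s>0$, Chernoff's bound shows that, with probability at least $1-\e^{-x}/N$:
\begin{equation}\label{eq:cher}
\sca{\ell_k}{I_n-f}\leq\frac us+\frac1s\int f\,\phi(s\ell_k).
\end{equation}
The power series of $\phi$ gives $\phi(ct)\leq c^2\phi(|t|)$ for $0\leq c\leq 1$. Moreover $\phi(t)\leq2(\e^{t/2}-1)^2$ for $t\geq0$, since the difference vanishes at $0$ and has derivative $(\e^{t/2}-1)^2$. Bounds of this type for likelihood ratios go back to \cite{ws}. With $s=1/(4B)$, inequality \eqref{eq:cher} thus yields $V_k\leq4Bu$. A union bound in \eqref{eq:det} proves the first claim. It also proves the second one if $B\sqrt u\leq1$, since then $4Bu\leq4\Phi(B,u)/\log 2$.

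Suppose now that $B\sqrt u>1$ and $u\leq 1$. Let $\kappa=\log(\e+2w_k)\geq1$. As $\int f\e^{|\ell_k|}\leq2+2w_k$, Jensen's inequality gives $\int f\e^{|\ell_k|/\kappa}\leq\e$. With $s=\sqrt u/\kappa$, we get $\int f\phi(s\ell_k)\leq(\e-1)u$, so the right hand side of \eqref{eq:cher} is at most $\e\kappa\sqrt u$. The tangent to the logarithm at $4\e B\sqrt u$ gives:
\[
\kappa\leq\log(4B\sqrt u)+\frac{\e+2w_k}{4\e B\sqrt u}\cdot
\]
Hence:
\[
V_k\leq\e\sqrt u\log(4B\sqrt u)+\frac{\e}{4B}
\leq\e\sqrt u\left(\log(B\sqrt u)+\log4+\frac14\right)\leq10\,\Phi(B,u),
\]
where we used $\log(1+B\sqrt u)\geq\log2$. We conclude again with a union bound.
\end{proof}

\subsection{Decomposable models}

Let $\Delta$ be decomposable and $f_k\in\cm(\Delta)$. Denote by $\theta_k^j$ the conditional density of $y_{R_j}$ given $y_{A_j}$ under $f_k$, set equal to $1$ where the marginal density of $y_{A_j}$ vanishes. Let $\theta_k=(\theta_k^1,\ldots,\theta_k^J)$. For $\theta$ in the convex hull of $\theta_1,\ldots,\theta_N$, the function:
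\[
q_\theta=\prod_{j=1}^J\theta^j
\]
is a density in $\cm(\Delta)$, and $q_{\theta_k}=f_k$ by Lemma \ref{lem:struct}. So we can mix conditional densities without leaving the model.

We choose the mixture by the exponential weights on midpoints of \cite{hzc}. Start from $\lambda_{1,k}=1/N$ and set, for $1\leq i\leq n$:
\[
\hat\theta_i=\sum_{k=1}^N\lambda_{i,k}\theta_k,\qquad
\lambda_{i+1,k}\propto\lambda_{i,k}\;q_{(\hat\theta_i+\theta_k)/2}(X_i)^{1/J},
\]
where the weights are normalized to sum to $1$. The estimator is $\tilde f=q_{\bar\theta}\in\cm(\Delta)$, with $\bar\theta=n^{-1}\sum_{i=1}^n\hat\theta_i$.

\begin{theo}\label{theo:dec}
Let $\Delta$ be decomposable with $J$ maximal faces, and let $f_1,\ldots,f_N\in\cm(\Delta)$ satisfy $f_j\leq Bf_k$ for all $j,k$. For any density $f$ with $\kl{f}{f_{k^*}}<+\infty$ and any $x>0$, we have with probability at least $1-\e^{-x}$:
\[
\ce(f,\tilde f)\leq J\,\frac{2\log(N)+4(1+\log B)x}{n}\cdot
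\]
\end{theo}

Once the model is parametrized by $\theta$, this is an instance, up to constants, of Theorem 1 and Proposition 1 of \cite{hzc}. We include a short version of their argument.

\begin{proof}
The map $\theta\mapsto q_\theta(y)^{1/J}$ is a geometric mean, hence concave. So the normalizing constant at step $i$ is at most $q_{\hat\theta_i}(X_i)^{1/J}$. Set $r_{i,j}=\theta^j_{k^*}(X_i)/\hat\theta_i^j(X_i)$. The inequality $\lambda_{n+1,k^*}\leq1$ then gives:
\begin{equation}\label{eq:regret}
\sum_{i=1}^n\sum_{j=1}^J\log\frac{1+r_{i,j}}2\leq J\log(N).
\end{equation}
The marginals of the $f_k$ are within a factor $B$ of each other, so $B^{-2}\leq r_{i,j}\leq B^2$. Thus $U_i=\sum_j\log r_{i,j}$ satisfies $|U_i|\leq2J\log B$. Let $\gamma=1/(4J(1+\log B))$. The function $\log\cosh$ is convex, and $\log\cosh v\geq v^2/(2+2|v|)$ because $\tanh t\geq t/(1+t)$ for $t\geq0$. We deduce that:
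\begin{align*}
2\sum_{j=1}^J\log\frac{1+r_{i,j}}2&=U_i+2\sum_{j=1}^J\log\cosh\frac{\log r_{i,j}}2\\
&\geq U_i+2J\log\cosh\frac{U_i}{2J}\geq U_i+\gamma U_i^2.
\end{align*}
By \eqref{eq:regret}, we get $\sum_i(U_i+\gamma U_i^2)\leq2J\log(N)$.

The conditional expectation of $U_i$ given $X_1,\ldots,X_{i-1}$ is $\mu_i=\ce(f,q_{\hat\theta_i})$. Since $|\gamma U_i|\leq1/2$, we have $\exp(-\gamma U_i-\gamma^2U_i^2)\leq1-\gamma U_i$, whose conditional expectation is at most $\e^{-\gamma\mu_i}$. Hence $\exp(\gamma\sum_i(\mu_i-U_i-\gamma U_i^2))$ has mean at most $1$. By Markov's inequality, $\sum_i\mu_i\leq2J\log(N)+x/\gamma$ with probability at least $1-\e^{-x}$. Finally $\ce(f,\tilde f)\leq n^{-1}\sum_i\mu_i$, as $\theta\mapsto-\log q_\theta(y)$ is convex.
\end{proof}

\section{Lower bounds}\label{sec:low}

\subsection{Non-decomposable models}

The next Theorem shows that Theorem \ref{theo:log} is optimal for every non-decomposable model, and that Theorem \ref{theo:dec} extends to none of them. We write $\P_f$ and $\E_f$ when the sample has density $f$.

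\begin{theo}\label{theo:low}
Let $\Delta$ be non-decomposable, and let $n\geq 1$, $N\geq2$, $x\geq0$ be such that $u\leq1$. In each of the three cases below, there exist $f_1,\ldots,f_N\in\cm(\Delta)$ and a finite set of densities $\cf$, all bounded away from $0$ and $+\infty$, which have the stated properties and satisfy:
\[
\inf_{\hat f}\max_{f\in\cf}\P_f\left(\ce(f,\hat f)\geq10^{-7}R\right)\geq\frac1{12}\,\e^{-x}.
\]
The infimum is over all estimators with values in $\cm(\Delta)$.
\begin{enumerate}
\item Given $B\geq8$: condition \eqref{eq:B} holds for all $f\in\cf$, and $R=\Phi(B,u)$.
\item Given $K\geq4d^2$: the dictionary and $\cf$ are contained in $\cf^D(K)$, and $R=\Phi(\e^{K/(5d^2)},u)$.
\item We have $f_j\leq2f_k$ for all $j,k$, and $R=\sqrt u$.
\end{enumerate}
\end{theo}

The idea is to find a factorizing distribution and an event $T$ of probability $1/m$, such that conditioning on $T$ changes no marginal on a face. The elements of the dictionary will differ essentially on $T$ only. The true density adds a large mass on $T$ without changing these marginals. This mass hides the differences between the candidates, but it has no effect on the excess loss of a factorizing estimator. The first Lemma provides the event $T$.

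\begin{lem}\label{lem:gadget}
Let $\Delta$ be non-decomposable and $m\geq2$ an integer. After relabelling the variables, there exist a finite set $\cy=\cy_1\times\cdots\times\cy_d$, subsets $T\subset S\subset\cy$ and a function $\ell:\cy\to[-1,1]$ such that:
\begin{enumerate}
\item $S$ is defined by at most $d$ constraints, each involving only the coordinates in one face, and $|S|\geq m^{-2d}|\cy|$. Moreover $|\cy|\leq m^{2d+1}$.
\item $|T|=|S|/m$, and the uniform distributions $p$ on $S$ and $\nu$ on $T$ have the same marginal on every face.
\item $\ell$ is a sum of two functions, each depending only on the coordinates in a face containing $1$. We have $|\ell|=1$ on $T$ and $\ell=0$ on $S\setminus T$.
\item An involution of $\cy$ preserves each constraint and changes $\ell$ into $-\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{First step: three variables.} Let $G=(\Z/m\Z)^2$. Let $\Xi$ be the set of triples $\xi=(\tau,i,i')$ with $\tau\in\{1,2\}$ and $i\neq i'$ in $\Z/m\Z$. One may view $G$ as a chessboard and $\xi$ as an ordered pair of parallel lines. Let $S^0$ be the set of $(\xi,v,w)\in\Xi\times G\times G$ such that:
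\begin{itemize}
\item[(a)] $v_\tau\in\{i,i'\}$,
\item[(b)] $w_\tau\in\{i,i'\}$,
\item[(c)] $v$ and $w$ differ in exactly one coordinate.
\end{itemize}
Thus $(v,w)$ is a rook move between two squares of the two lines. Let $T^0\subset S^0$ consist of the triples with $v_\tau\neq w_\tau$, for which the rook changes lines.

A pair $(\xi,v)$ satisfying (a) has $m$ completions in $S^0$, of which exactly one is in $T^0$. The same holds for a pair $(\xi,w)$ satisfying (b). Now let $(v,w)$ satisfy (c). If $\tau$ is the coordinate where they differ, there are $2$ choices for $(i,i')$, both in $T^0$. If $\tau$ is the other coordinate, there are $2(m-1)$ choices, none in $T^0$. So, whichever two of the three variables are fixed, a fraction $1/m$ of the completions in $S^0$ lies in $T^0$. It follows that $|T^0|=|S^0|/m$, and that the uniform distributions on $S^0$ and $T^0$ have the same two-variable marginals. We also get $|S^0|=2m^{-2}|\Xi||G|^2$.

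Set $\chi(\xi,v)=(\ind_{\{v_\tau=i\}}-\ind_{\{v_\tau=i'\}})/2$ and $\ell=\chi(\xi,v)-\chi(\xi,w)$. Then $|\ell|\leq1$ everywhere, $|\ell|=1$ on $T^0$ and $\ell=0$ on $S^0\setminus T^0$. Exchanging $i$ and $i'$ preserves (a), (b), (c) and changes the sign of $\ell$.

\emph{Second step: the general case.} Let $d_0$ be given by Lemma \ref{lem:struct}. Take $\cy_1=\Xi$, $\cy_2=\cdots=\cy_{d_0}=G$, and let the other $\cy_i$ be singletons. Then $|\cy|\leq2m^{2d}\leq m^{2d+1}$. We set $\xi=y_1$ and $v=y_2$, and define $w$ as follows.

Suppose that $\{1,\ldots,d_0\}$ is not a face but all its proper subsets are. Set $w=y_3+\cdots+y_{d_0}$, and let $S$ and $T$ be the preimages of $S^0$ and $T^0$. The constraints (a), (b), (c) involve the faces $\{1,2\}$, $\{1,3,\ldots,d_0\}$ and $\{2,\ldots,d_0\}$. Under both $p$ and $\nu$, given $(\xi,v,w)$, the vector $(y_3,\ldots,y_{d_0})$ is uniform among those with sum $w$. Every face omits some index $i\leq d_0$. If $i=1$ or $i=2$, the law of the other coordinates is determined by that of $(v,w)$ or $(\xi,w)$ respectively. If $i\geq3$, the remaining summands are uniform and independent of $(\xi,v)$. In all cases the marginals of $p$ and $\nu$ agree.

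Suppose instead that $1,\ldots,d_0$ is a chordless cycle. Set $w=y_{d_0}$. Define $S$ by (a) for $(y_1,y_2)$, (b) for $(y_1,y_{d_0})$, (c) for $(y_2,y_3)$, and $y_i=y_{i+1}$ for $3\leq i<d_0$. These are $d_0$ constraints, one on each edge, and $|S|/|\cy|=2m^{-2(d_0-2)}$. The map $y\mapsto(\xi,v,w)$ is a bijection from $S$ to $S^0$, and we let $T$ correspond to $T^0$. On $S$, the coordinates in a face are functions of at most two of $\xi,v,w$, so the marginals agree again.

In both cases, (3) and (4) follow from the first step.
\end{proof}

We now turn this configuration into a pair of positive distributions which is hard to aggregate.

\begin{lem}\label{lem:two}
In the setting of Lemma \ref{lem:gadget}, let $0<z\leq m-1$ and $a=\log(1+z)$. There exist positive probability vectors $\pi_\pm$ and $\rho_\pm$ on $\cy$ such that:
\begin{enumerate}
\item $\pi_\pm=\pi\e^{\pm a\ell}/Z$, where $\pi$ factorizes and $Z$ is a constant.
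\item For all signs $\sigma,\sigma'$, we have $\pi_\sigma\leq(1+z)^2\pi_{\sigma'}$ and $\rho_\sigma\leq2m(1+z)\pi_{\sigma'}$. For each of the four vectors, the ratio of the maximum to the minimum is at most $m^{5d^2}$.
\item $\kl{\rho_\pm}{\rho_\mp}\leq65z^2/m^2$.
\item Every factorizing function $q$ on $\cy$ satisfies:
\begin{gather}
\kl{\rho_\pm}{q}=\kl{\rho_\pm}{\pi_\pm}+\kl{\pi_\pm}{q},\label{eq:pyth}\\
\kl{\pi_+}{q}+\kl{\pi_-}{q}\geq2\Gamma\quad\text{with}\quad\Gamma=\frac{az}{80m}\cdot\label{eq:sep}
\end{gather}
\end{enumerate}
\end{lem}

\begin{proof}
\emph{First step: construction.} Let $\delta=m^{-2d-7}$. Let $\pi$ be the probability vector with $\pi(y)$ proportional to $\delta^{c(y)}$, where $c(y)$ is the number of constraints violated by $y$. It factorizes. We have $\varepsilon:=\pi(\cy\setminus S)\leq\delta|\cy|/|S|\leq m^{-7}$, and $\pi=(1-\varepsilon)p$ on $S$.

For $|s|\leq a$, let $\pi^s=\pi\e^{s\ell}/Z(s)$ be normalized. Thanks to the involution, $Z(s)=\sum\pi\cosh(s\ell)$ is even. Since $z/(1+z)\leq a$, we have:
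\begin{equation}\label{eq:cosh}
\cosh a-1=\frac{z^2}{2(1+z)}\leq\frac12\min(m,az).
\end{equation}
Thus $1\leq Z(s)\leq1+(m/2)(1/m+\varepsilon)\leq2$. We set $Z=Z(a)$ and:
\[
\pi_\pm=\pi^{\pm a},\qquad\rho_\pm=\pi_\pm+\frac18(\nu-p).
\]
The vector $\nu-p$ equals $(m-1)p$ on $T$, $-p$ on $S\setminus T$, and $0$ elsewhere. We have $\pi_\pm\geq p/4$ on $S\setminus T$ and $\pi_\pm\geq\e^{-a}p/4$ on $T$. Hence, for all signs $\sigma,\sigma'$:
\[
\frac12\pi_\sigma\leq\rho_\sigma\leq\pi_\sigma+\frac12m\e^a\pi_{\sigma'}.
\]
As $\pi_\sigma\leq\e^{2a}\pi_{\sigma'}$ and $\e^a=1+z\leq m$, this gives the first part of (2), as well as $\rho_\sigma\leq m^2\pi_\sigma$. The ratio of the maximum to the minimum is at most $\delta^{-d}m^2$ for $\pi_\pm$, and at most $2\delta^{-d}m^4\leq m^{2d^2+7d+5}$ for $\rho_\pm$. Both are at most $m^{5d^2}$, since $d\geq3$.

\emph{Second step: proof of (3).} We have $|\rho_+-\rho_-|=|\pi_+-\pi_-|\leq2z\pi$, and this difference vanishes on $S\setminus T$. On $T$ we have $\pi\leq p$ and $\rho_\pm\geq mp/16$. Outside $S$ we have $\rho_\pm\geq\pi/(2m)$. Therefore:
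\[
\kl{\rho_\pm}{\rho_\mp}\leq\sum\frac{(\rho_+-\rho_-)^2}{\rho_\mp}\leq\frac{64z^2}{m}\,p(T)+8z^2m\varepsilon\leq\frac{65z^2}{m^2}\cdot
\]

\emph{Third step: proof of (4).} If $q$ vanishes somewhere, all the divergences to $q$ are infinite and there is nothing to prove. Assume that $q$ is positive. Since $p$ and $\nu$ have the same marginals on faces, we have:
\begin{equation}\label{eq:mask}
\sum(\nu-p)\log g=0\quad\text{for every positive factorizing } g.
\end{equation}
Taking $g=\pi_\pm/q$ gives \eqref{eq:pyth}.

Let $\mu=(\pi_++\pi_-)/2=\pi\cosh(a\ell)/Z$. On $S$, it equals $(1-\varepsilon)p/Z+\alpha\nu$, with $\alpha=(1-\varepsilon)(\cosh a-1)/(mZ)$. So $\mu'=\mu+\alpha(p-\nu)$ is a positive probability vector. Using $\kl{\pi_+}{\pi}=\kl{\pi_-}{\pi}$, and then \eqref{eq:mask} with $g=\pi/q$ to replace $\mu$ by $\mu'$, we get:
\begin{align}
\frac{\kl{\pi_+}{q}+\kl{\pi_-}{q}}2&=\kl{\pi_+}{\pi}+\sum\mu\log(\pi/q)-1+\sum q\nonumber\\
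&=\kl{\pi_+}{\pi}-\kl{\mu'}{\pi}+\kl{\mu'}{q}.\label{eq:mid}
\end{align}
The last term is non-negative. The ratio $\mu'/\pi$ takes its values in $[1/Z,\cosh(a)/Z]$ and is constant on $S$. Its variance under $\pi$ is thus at most $\varepsilon(\cosh a-1)^2$. By \eqref{eq:cosh}:
\[
\kl{\mu'}{\pi}\leq\varepsilon(\cosh a-1)^2\leq\frac{\varepsilon maz}4\leq\frac{az}{128m}\cdot
\]
For $0\leq s\leq a$, write the variance as half the mean squared difference of two independent copies. This gives:
\[
(\log Z)''(s)=\mathrm{Var}_{\pi^s}(\ell)\geq\pi^s(S\setminus T)\,\pi^s(T)\geq\frac{1-\varepsilon}4\cdot\frac{(1-\varepsilon)\cosh s}{2m}\geq\frac{\e^s}{20m}\cdot
\]
By Chebyshev's integral inequality, we deduce that:
\[
\kl{\pi_+}{\pi}=\int_0^as\,(\log Z)''(s)\,ds\geq\frac1{20m}\int_0^as\e^s\,ds\geq\frac{az}{40m}\cdot
\]
Inserting these two bounds in \eqref{eq:mid} proves \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:low}]
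Fix an integer $m\geq2$, to be chosen in the last step, and apply Lemma \ref{lem:two} with $z=m\sqrt u/50$. By \eqref{eq:conc}, we have:
\begin{equation}\label{eq:choice}
\kl{\rho_\pm}{\rho_\mp}\leq\frac u{32}\quad\text{and}\quad\Gamma=\frac{\Phi(m/50,u)}{4000}\geq\frac{\Phi(m,u)}{2\cdot10^5}\cdot
\end{equation}

\emph{First step: the densities.} Let $b=\lfloor\log_2N\rfloor$. Cut the first axis of $[0,1]^d$ into equal intervals labelled by $\{1,\ldots,b\}\times\cy_1$, and the $i$-th axis, for $i\geq2$, into equal intervals labelled by $\cy_i$. A point of the cube is then written $(j,y,s)$, where $(j,y)\in\{1,\ldots,b\}\times\cy$ labels its cell and $s\in[0,1)^d$ is its relative position in the cell. For $\sigma\in\{-1,+1\}^b$, set:
\[
f_\sigma(j,y,s)=|\cy|\,\pi_{\sigma_j}(y),\qquad g_\sigma(j,y,s)=|\cy|\,\rho_{\sigma_j}(y).
\]
The dictionary consists of the $2^b\leq N$ densities $f_\sigma$, repeated if necessary, and $\cf$ consists of the $g_\sigma$. The index $j$ is a function of the first coordinate. By Lemma \ref{lem:gadget} (3), $\sigma_j\ell(y)$ is therefore a sum of functions of faces, and $f_\sigma\in\cm(\Delta)$.

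\emph{Second step: reduction to testing.} Let $q\in\cm(\Delta)$. For fixed $(j,s)$, the function $q_{j,s}(y)=q(j,y,s)/|\cy|$ factorizes on $\cy$. Set:
\[
L_j(\pm)=\int\kl{\pi_\pm}{q_{j,s}}ds.
\]
Integrating \eqref{eq:pyth} and \eqref{eq:sep}, we get:
\[
\ce(g_\sigma,q)\geq\kl{g_\sigma}{q}-\kl{g_\sigma}{f_\sigma}=\frac1b\sum_{j=1}^bL_j(\sigma_j)
\]
and $L_j(+)+L_j(-)\geq2\Gamma$. Take $q=\hat f$, and let $\hat\sigma_j$ be a sign minimizing $L_j$. If $\hat\sigma_j\neq\sigma_j$, then $L_j(\sigma_j)\geq\Gamma$. With $d_H$ the Hamming distance, this gives:
\[
\ce(g_\sigma,\hat f)\geq\Gamma\,d_H(\hat\sigma,\sigma)/b.
\]
Under $g_\sigma$, the cell $(j,y)$ has law $Q_\sigma(j,y)=\rho_{\sigma_j}(y)/b$, and $s$ is uniform and independent of it. By Lemma \ref{lem:test} and \eqref{eq:choice}, there is a $\sigma$ such that, with probability at least $\e^{-x}/12$:
\[
\ce(g_\sigma,\hat f)\geq\Gamma/4\geq10^{-6}\,\Phi(m,u).
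\]

\emph{Third step: choice of $m$.} In each case we use Lemma \ref{lem:two} (2).

In case (1), let $m$ be the largest integer with $2m(1+m\sqrt u/50)\leq B$. We have $m\geq2$, and \eqref{eq:B} holds since $(1+z)^2\leq2m(1+z)$. By maximality, $B\leq3m(1+m\sqrt u)$. Hence $1+B\sqrt u\leq(1+m\sqrt u)^3$, that is $\Phi(B,u)\leq3\Phi(m,u)$.

In case (2), let $m=\lfloor\e^{K/(5d^2)}\rfloor\geq2$. As $m^{5d^2}\leq\e^K$, all the densities belong to $\cf^D(K)$, and $\Phi(m,u)\geq R/2$ by \eqref{eq:conc}.

In case (3), let $m=\lceil1/\sqrt u\rceil+1$. Then $1\leq m\sqrt u\leq3$, so $(1+z)^2\leq2$ and $\Phi(m,u)\geq\sqrt u\log2$.
\end{proof}

\begin{rem}
Let $\Delta$ be the family of complete subsets of a non-chordal graph. Theorem \ref{theo:low} then holds for all estimators with the pairwise Markov property. Indeed, this property passes to $q_{j,s}$ for almost every $s$. If $q_{j,s}$ is positive, it factorizes by the Hammersley-Clifford theorem on the finite set $\cy$, see \cite{lauritzen}. Otherwise \eqref{eq:pyth} and \eqref{eq:sep} are trivial.
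\end{rem}

\subsection{A true density in the model}

One may wonder whether the obstruction disappears when $f$ itself factorizes. It does not, because $g_\sigma$ can be imitated by a random factorizing density. We obtain a bound in expectation, with a smaller power of the density ratio, and with densities that vanish on part of the cube.

\begin{prop}\label{prop:well}
Let $\Delta$ be non-decomposable, $m\geq2$ an integer and $u=\log(N)/n\leq1$. There exist $f_1,\ldots,f_N\in\cm(\Delta)$ and a finite set $\cf\subset\cm(\Delta)$, with $f_j\leq(1+m\sqrt u/50)^2f_k$ and $f\leq m^{6d^2}f_k$ for all $j,k$ and $f\in\cf$, such that:
\[
\inf_{\hat f}\max_{f\in\cf}\E_f\left[\ce(f,\hat f)\right]\geq10^{-7}\,\Phi(m,u),
\]
where the infimum is over all estimators with values in $\cm(\Delta)$.
\end{prop}

With $m=\lceil1/\sqrt u\rceil+1$, the elements of the dictionary are within a factor $2$ of each other, and the bound is of order $\sqrt{\log(N)/n}$.

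\begin{proof}
We keep $z$, $b$, $\pi_\pm$, $\rho_\pm$ and $\Gamma$ from the previous proof, with $x=0$. Let $M>n$ be an integer and $\cc=\{1,\ldots,b\}\times\{1,\ldots,M\}$, with elements $c=(j,l)$. For $i\leq d_0$, cut the $i$-th axis into equal intervals labelled by $\cc\times\cy_i$. We only use the cells whose $d_0$ labels in $\cc$ coincide, and denote them by $(c,y)$. The indicator of their union factorizes, since $\{i,i+1\}$ is a face for $i<d_0$.

Let $f_\sigma$ spread the mass $\pi_{\sigma_j}(y)/|\cc|$ uniformly on the cell $(c,y)$. For $\omega\in\cy^\cc$, let $f^\omega$ spread the mass $1/|\cc|$ uniformly on each cell $(c,\omega_c)$. Once the labels in $\cc$ coincide, the condition $y=\omega_c$ is a conjunction of conditions on single coordinates. So both $f_\sigma$ and $f^\omega$ belong to $\cm(\Delta)$. The $f_\sigma$ form the dictionary and the $f^\omega$ form $\cf$. The bounds on the ratios follow from Lemma \ref{lem:two} (2) and from $\min\pi_\pm\geq m^{-5d^2}/|\cy|\geq m^{-6d^2}$.

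Let $V$ be the volume of a cell and $q_{c,s}(y)=|\cc|\,V\hat f(c,y,s)$. This function factorizes on $\cy$, and the average over $c$ of $\int\sum_yq_{c,s}(y)\,ds$ is at most $1$. Comparing $\hat f$ with $f_\sigma$, we get $\ce(f^\omega,\hat f)\geq|\cc|^{-1}\sum_cW_c$ for any $\sigma$, with:
\[
W_c=\int\Big(\log\frac{\pi_{\sigma_j}(\omega_c)}{q_{c,s}(\omega_c)}-1+\sum_yq_{c,s}(y)\Big)ds\geq-6d^2\log m.
\]
The last inequality comes from $t-1-\log t\geq0$.

Fix $\sigma$, draw the $\omega_c$ independently with laws $\rho_{\sigma_j}$, and then draw the sample from $f^\omega$. If the label $c$ does not appear in the sample, the conditional law of $\omega_c$ is still $\rho_{\sigma_j}$. For such $c$, identity \eqref{eq:pyth} gives:
\[
\E[W_c\,|\,X]=\int\kl{\pi_{\sigma_j}}{q_{c,s}}ds.
\]
For each $j$, at least $M-n$ labels $(j,l)$ do not appear. Let $\hat\sigma_j$ be a sign minimizing the sum of $\int\kl{\pi_\pm}{q_{c,s}}ds$ over these labels. Using \eqref{eq:sep}, we obtain:
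\begin{equation}\label{eq:well}
\E\left[\ce(f^\omega,\hat f)\right]\geq\left(1-\frac nM\right)\Gamma\,\frac{\E[d_H(\hat\sigma,\sigma)]}b-\frac{6nd^2\log m}M\cdot
\end{equation}

The sample can be simulated, without knowing $\sigma$, from $n$ independent draws $(j_i,y_i)$ of $Q_\sigma$. It suffices to draw $l_i$ and $s_i$ uniformly, and to reuse the first value of $y$ whenever a label $(j_i,l_i)$ is repeated. By Lemma \ref{lem:test}, we have $\E[d_H(\hat\sigma,\sigma)]\geq b/48$ for some $\sigma$. By \eqref{eq:choice}, $\Gamma/48>10^{-7}\Phi(m,u)$. For $M$ large enough, depending only on $d,m,n,N$, the right hand side of \eqref{eq:well} is then at least $10^{-7}\Phi(m,u)$. The maximum over $\omega$ is at least the average, which ends the proof.
\end{proof}

\subsection{The constant of the logarithmic aggregate}

We do not claim that the exponent $K/(5d^2)$ in Theorem \ref{theo:low} (2) is optimal. For the logarithmic aggregate itself, the exponent can be found exactly.

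\begin{prop}\label{prop:const}
Let $K>0$ and $L\geq2$. For all $n$ large enough, there exist $f_1,f_2\in\cf^D(K)$ such that every estimator $\hat f$ proportional to $f_1^{\hat\lambda}f_2^{1-\hat\lambda}$, with $\hat\lambda$ real-valued, satisfies:
\[
\sup_{f\in\cf^D(L)}\P_f\left(\ce(f,\hat f)\geq\frac{\e^{2K+L}}{2048\,n}\right)\geq\frac14\cdot
\]
\end{prop}

Take $N=2$ and $x=2$, and recall Theorem \ref{theo:log}. For $L\geq2$, the smallest $\beta$ such that the logarithmic aggregate has remainder $\beta u$ on these classes, for all $n,N,x$, lies between $\e^{2K+L}/6000$ and $4\e^{2K+L}$.

\begin{proof}
All the functions depend on the first coordinate only. Set $\tau=2/(\e^L-1)<1/2$, $T=[0,\tau]$ and $\ell=\ind_{[0,\tau/2]}-\ind_{(\tau/2,\tau]}$. Let $\varepsilon=1/(4\sqrt n)$ and $a=\varepsilon\e^{2K+L}/32$, with $n$ so large that $a\leq\min(K/2,1/4)$. Let $t_0$ be equal to $-(K-a)$ on $[0,1/2]$ and to $K-a$ elsewhere. Denote by $p_\theta$ the density proportional to $\e^{t_0+\theta\ell}$. We have:
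\[
p_\theta=\frac{p_0\,\e^{\theta\ell}}{1+\eta(\cosh\theta-1)}\quad\text{with}\quad\eta=\int_Tp_0\leq2\tau\e^{-2K+2a}\leq8\e^{-2K-L}.
\]
The densities $f_1=p_a$ and $f_2=p_{-a}$ belong to $\cf^D(K)$, and $\hat f=p_{\hat\theta}$ for a real-valued $\hat\theta$.

The densities $g_\pm=(1+\tau^{-1}\ind_T(1\pm\varepsilon\ell))/2$ belong to $\cf^D(L)$, since $1+2/\tau=\e^L$. They satisfy $\int\ell g_\pm=\pm\varepsilon/2$ and $n\kl{g_+}{g_-}\leq4n\varepsilon^2=1/4$. By Pinsker's inequality, for one of the two signs, the event $\{\pm\hat\theta\leq0\}$ has probability at least $1/4$ under $g_\pm$. On this event:
\begin{align*}
\ce(g_\pm,\hat f)&\geq\int g_\pm\log\frac{p_{\pm a}}{p_{\hat\theta}}\geq\frac{a\varepsilon}2-\eta(\cosh a-1)\\
&\geq\frac{a\varepsilon}2-8\e^{-2K-L}a^2=\frac{\e^{2K+L}}{2048\,n}\cdot\qedhere
\end{align*}
\end{proof}

\section{Appendix}

\subsection{Results on decomposable models}

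The following facts are classical.

\begin{lem}\label{lem:struct}
Let $\Delta$ be a hierarchical model.
\begin{enumerate}
\item If $\Delta$ is decomposable, every $q\in\cm(\Delta)$ is a.e.\ the product over $j$ of the conditional densities of $y_{R_j}$ given $y_{A_j}$ under $q$.
\item Otherwise, after relabelling the variables, there is $d_0\geq3$ for which one of the following holds. Either $\{1,\ldots,d_0\}$ is not a face and all its proper subsets are faces, or $d_0\geq4$ and the maximal subsets of $\{1,\ldots,d_0\}$ which are faces are $\{1,2\},\ldots,\{d_0-1,d_0\},\{d_0,1\}$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), group the factors so that $q=\prod_j\varphi_j(y_{C_j})$. The variables $y_{R_J}$ appear only in $\varphi_J$, so their conditional density given all the others depends only on $y_{A_J}$. Integrating them out leaves a function of $y_{A_J}$, which is absorbed in an earlier factor. We conclude by induction on $J$.

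For (2), consider the graph whose edges are the faces with two elements. The model is decomposable if and only if every complete subset of this graph is a face and the graph has no chordless cycle of length at least $4$, see \cite{bfmy} or Section 2.2 of \cite{lauritzen}. If the first condition fails, take a minimal complete subset which is not a face. If the second one fails, take a chordless cycle.
\end{proof}

\subsection{A testing inequality}

\begin{lem}\label{lem:test}
Let $N\geq2$, $x\geq0$ and $b=\lfloor\log_2N\rfloor$. Let $\rho_\pm$ be probability vectors with $\kl{\rho_\pm}{\rho_\mp}\leq u/32$. For $\sigma\in\{-1,+1\}^b$, set $Q_\sigma(j,y)=\rho_{\sigma_j}(y)/b$. Every possibly randomized estimator $\hat\sigma$ based on $n$ independent draws from $Q_\sigma$ satisfies:
\[
\max_\sigma\P_\sigma\left(d_H(\hat\sigma,\sigma)\geq b/4\right)\geq\frac1{12}\,\e^{-x}.
\]
\end{lem}

\begin{proof}
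The divergence between any two of the laws $\P_\sigma$ is at most $\zeta=(\log(N)+x)/32$. We use two standard inequalities, valid for probability measures $P,Q$ and any event $A$, see Chapter 2 of \cite{tsybakov}:
\[
P(A)+Q(A^c)\geq\frac12\e^{-\kl{P}{Q}},\qquad P(A)\log\frac1{Q(A)}\leq\kl{P}{Q}+\log2.
\]

Suppose that $\zeta\leq x+1$. Since $d_H(\hat\sigma,\sigma)+d_H(\hat\sigma,-\sigma)=b$, the first inequality, applied to $\P_\sigma$, $\P_{-\sigma}$ and $A=\{d_H(\hat\sigma,\sigma)\geq b/2\}$, shows that the maximum is at least $\e^{-x-1}/4\geq\e^{-x}/12$.

Otherwise $\log(N)>31x+32$. Then $b\geq46$, $\log(N)\leq b$ and $\zeta\leq\log(N)/31\leq b/31$. Let $\sigma$ be uniform. Let $P$ be the joint law of $\sigma$ and $\hat\sigma$ when the data come from $Q_\sigma$, and $Q$ their joint law when the data come from a fixed $Q_{\sigma_0}$. For $A=\{d_H(\hat\sigma,\sigma)<b/4\}$, Hoeffding's inequality gives $Q(A)\leq\e^{-b/8}$. As $\kl{P}{Q}\leq\zeta$, the second inequality yields $P(A)\leq8/31+8\log(2)/46<1/2$. So the maximum is at least $1/2$.
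\end{proof}

\end{document}
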